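# Learning safety critics with limited failures via nested committees

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that learns which actions are safe can err in two ways: it can fail, or it can forbid a safe action. Binary safety critics describe the safe actions exactly, but it has not been known how many errors of each kind are needed to learn them with function approximation. The obstacle is that a failure may come arbitrarily long after its cause. We characterize this trade-off for every class of critics. Suppose safe actions may be forbidden in $R$ out of $T$ episodes. Up to constants and the trivial cap $T$, the optimal number of failures lies between $\max\{\sigma_k,d\}$ and $\sigma_k d\ln T$, where $k=\lceil T/R\rceil$. Here $d$ is the Littlestone dimension, and $\sigma_k$ is a new sequence that runs from a star number to an eluder dimension. The upper bound holds for arbitrary dynamics, horizons and action sets, while the lower bound uses only immediate failures. Hence delay can at most square the cost of learning, up to a logarithm.

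## I. Introduction

Reinforcement Learning (RL) is hard to use on physical systems, where some mistakes cannot be undone. A common remedy is a *safety critic*, which predicts whether failure can still be avoided after an action and is used to override a task policy [3]. Castellano, Min, Bazerque and Mallada [1] showed that such a critic needs neither a discount factor nor real values. Their binary Bellman equation can have many solutions. Each of them, apart from the one that rejects everything, describes a region in which the system can stay forever without failing.

They also trained a classifier to satisfy this equation on observed transitions. They judged it by the failures incurred in training and by the freedom of action it leaves. These goals conflict, because clearing an action may require trying it. Their evidence is experimental and leaves the underlying question open: *given a class of critics, how many failures must a learner accept in order to leave a given amount of freedom?*

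A failure does not reveal which action caused it, since the point of no return may have been passed at any earlier step. The known way around this is optimism: allow whatever some surviving critic allows, and blame the last such action. This bounds the failures by an eluder dimension [4]. However, that dimension can be exponential in the number of bits describing a critic, even for a single threshold. For a more cautious learner, the blame argument breaks down.

*Contributions of our work:*

- **The trade-off between failures and freedom, for every class.** We introduce the *staircase numbers* of a class of critics. Together with the Littlestone dimension, they determine the optimal number of failures up to a square and a logarithm (Theorem 1). For a finite class $\mathcal B$, they alone determine it up to a factor $O(\ln|\mathcal B|)$. Being restrictive in a small constant fraction of episodes can reduce the failures exponentially.

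- **An algorithm that assigns blame without a horizon.** Our learner allows an action only when it is backed by nested committees of critics. Any later failure contradicts a member of every committee, however long it takes to occur. The dynamics may be stochastic or adversarial, and the class need only contain an approximately invariant critic (Theorem 2).

## II. Problem Formulation

*a) Environment:* The state space $\mathcal S$ and the action space $\mathcal A$ are arbitrary, and $\mathcal G\subset\mathcal S$ is an unknown failure set. Each state-action pair has a feature $\varphi(s,a)\in\mathcal X$, which may be the pair itself. Let $\Phi(s)=\{\varphi(s,a):a\in\mathcal A\}$ for $s\notin\mathcal G$, and $\Phi(s)=\emptyset$ for $s\in\mathcal G$.

There are $T$ episodes, whose initial states are chosen by the environment. At each step the learner sees the state, its features and an action proposed by a task policy. It executes that action or overrides it, and the environment chooses the next state. An episode ends in a *failure* if it enters $\mathcal G$, and otherwise ends when the environment stops it. We regard the task policy as part of the environment. All choices may depend on the whole history.

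*b) Critics:* The learner knows a class $\mathcal B$ of at least two functions $b:\mathcal X\to\{0,1\}$. We say that $b$ *approves* $x$ if $b(x)=0$, and that it *meets* $Y\subseteq\mathcal X$ if it approves some point of $Y$. As in [1], there is axiomatic safe knowledge: some feature $x_{\mathtt{safe}}$ is approved by every $b\in\mathcal B$. Only our lower bounds use it.

**Definition 1 (Valid critics).** A transition $(s,a,s')$ *contradicts* $b$ if $b$ approves $\varphi(s,a)$ but does not meet $\Phi(s')$. A critic is *$K$-valid* on a run if it meets $\Phi(s_0)$ for every initial state $s_0$ and is contradicted in at most $K$ episodes. *Valid* means $0$-valid.

*c) Relationship with fixed points:* For a deterministic transition map $F$, the binary Bellman equation of [1] is
$$\tilde b(s,a)=\max\Big\{\mathbb 1\{s\in\mathcal G\},\ \min_{a'}\tilde b(F(s,a),a')\Big\}.\tag{1}$$
If $\tilde b(s,a)=0$, then $\tilde b(s',a')=0$ for $s'=F(s,a)$ and some $a'$, which forces $s'\notin\mathcal G$. So $b$ is valid whenever $b\circ\varphi$ agrees outside $\mathcal G$ with a solution of (1) whose safe region contains the initial states. This includes the optimal critic $b^\star$ when episodes start safely. The spurious solution $b\equiv1$ is never valid.

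*d) The two costs:* An *instance* is an environment together with a critic $b^\circ\in\mathcal B$, unknown to the learner, that is valid on every run.

**Definition 2 (Optimal number of failures).** An episode is *restrictive* if the learner overrides a proposal that $b^\circ$ approves. Consider the randomized learners that, on every instance, have at most $R$ restrictive episodes in expectation. The infimum of their worst-case expected number of failures is $M(T,R)$.

We call an instance *immediate* if it is a deterministic system with two actions of the following kind. The *backup* action has feature $x_{\mathtt{safe}}$ and never fails. The *risky* action acts like the backup if $b^\circ$ approves it, and enters $\mathcal G$ at once otherwise. In such a system $b^\circ$ represents $b^\star$. Restricting Definition 2 to immediate instances defines $M_{\mathtt{imm}}(T,R)\le M(T,R)$.

### A. Closely Related Work

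*a) Safe learning from binary feedback:* Finite decision processes are treated in [2]. Guarantees with function approximation have used a labeling oracle [8], a mentor [9], or a generalized linear model of the safety signal [10]. Our learner sees only its own transitions and failures.

*b) Eluder dimension and star number:* The closest upper bound is due to Wen and Van Roy [4]. In deterministic systems, they bound the number of suboptimal episodes by the eluder dimension [20]. Lemma 2 below is their argument in our setting. Li et al. [5] relate that dimension to the star number [6] and the threshold dimension, and Lemma 1 uses their Ramsey argument.

*c) Apple tasting:* With one decision per episode and immediate failure, our problem is apple tasting [11], [12]. Our lower bounds adapt the phase constructions of that literature. We borrow from Chase and Mehalel [13] the idea of increasing the weight of hypotheses whose approval is being ignored. These works do not involve dynamics.

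*d) Other borrowed tools:* Weighted copies of Littlestone's predictor [14] go back to [15], [22]. Our stability condition is a weak form of the irreducibility of [16]. The peeling in Proposition 1 is inspired by convex layers [17] and simultaneous eating [18]. To our knowledge, the staircase numbers, the use of nested committees to assign blame, and the accounting in Appendix C are new.

## III. Combinatorial characterization of failures

The *Littlestone dimension* $\operatorname{Ldim}V$ of $V\subseteq\mathcal B$ is the largest depth of a complete binary tree of features in which every path of labels is realized by a member of $V$. We set $\operatorname{Ldim}\emptyset=-1$ and $d=\operatorname{Ldim}\mathcal B$, so that $1\le d\le\log_2|\mathcal B|$.

**Definition 3 (Staircase numbers).** A *$k$-staircase* is a finite family of pairs $(x_i,b_i)\in\mathcal X\times\mathcal B$, with levels $\ell_i\in\{1,\dots,k\}$, such that
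$$b_i(x_i)=0,\qquad b_j(x_i)=1\ \text{ whenever } j\neq i\text{ and }\ell_j\ge\ell_i .$$
The supremum of the sizes of $k$-staircases is $\sigma_k$, and $\sigma_\infty=\sup_k\sigma_k$.

Thus each critic approves its own feature and rejects all the others up to its level. In the terminology of [5], $\sigma_1$ is the star number and $\sigma_\infty$ is the eluder dimension, both centered at the spurious solution $b\equiv1$.

**Theorem 1 (Failures versus restrictive episodes).** *For every class $\mathcal B$ and all integers $1\le R\le T/8$, with $k=\lceil T/R\rceil$,*
$$\frac{\min\{T,\max\{\sigma_k,d\}\}}{192}\ \le\ M_{\mathtt{imm}}(T,R)\ \le\ M(T,R)\ \le\ 135\,\sigma_k\min\{d\ln T,\ \ln|\mathcal B|\}.\tag{2}$$
*The upper bound is attained by a deterministic learner whose two guarantees hold on every run.*

*Proof:* See Appendix D. $\square$

The bound does not involve the length of the episodes, the delay of a failure, or the number of states or actions. A learner that may be restrictive in a fraction $\varepsilon$ of the episodes pays only for staircases with about $1/\varepsilon$ levels. A learner that is never restrictive pays for all of them: taking $R=1$ shows that it needs $\Omega(\min\{T,\sigma_\infty\})$ failures.

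**Corollary 1 (The price of delay).** *There is an absolute constant $C$ such that, in the setting of Theorem 1,*
$$M\le C\,M_{\mathtt{imm}}\min\{d,M_{\mathtt{imm}}\}\ln T.$$

*Proof:* If $\max\{\sigma_k,d\}<T$, then both $\sigma_k$ and $d$ are at most $192M_{\mathtt{imm}}$, and we apply (2). Otherwise $M\le T\le192M_{\mathtt{imm}}$, and $\min\{d,M_{\mathtt{imm}}\}\ge1/192$. $\square$

So any representation that suffices for one-step safety also suffices for persistent safety. The analogous statement for rewards is false. Linear bandits are easy, but RL with a linear optimal action-value function is exponentially hard [7].

## IV. Algorithm

Throughout this section, $d<\infty$ and $\sigma_k<T$. Given a tolerance $K\ge0$, set
$$G=d+K,\qquad q=T^4,\qquad \eta=\frac{G\ln q}{R}.$$

*a) Nodes:* The learner keeps finitely many *nodes* $(V,g,I)$. Here $V\subseteq\mathcal B$, the integer $g$ is a generation, and $I$ is a set of marked rounds. The weight of a node is
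$$w=q^{-g}e^{\eta|I|}.$$
A *child* holds a subset of $V$, has generation $g+1$, and inherits $I$.

The *predictor* $\hat b$ of a nonempty node approves $x$ exactly when $\operatorname{Ldim}\{b\in V:b(x)=0\}=\operatorname{Ldim}V$. The node is *stable* if, on every set of at most $T$ features, some member of $V$ agrees with $\hat b$. To *split* an unstable node, take a set of features witnessing instability. Replace the node by one child per feature, holding the members that disagree with $\hat b$ there.

*b) Cushions:* A *committee* is a set of nodes. For $P\subseteq\mathcal X$ and a committee $C$, let $P[C]$ be the set of points of $P$ approved by the predictor of some node in $C$.

**Definition 4 (Cushion).** A *cushion over $P$* is a list of committees $C_1,\dots,C_r$ with thicknesses $\delta_j>0$ such that
$$P[C_1]\supseteq\dots\supseteq P[C_r]\neq\emptyset,\qquad \sum_j\delta_j=1,\qquad \sum_{j:\,\nu\in C_j}\delta_j\le w_\nu\ \text{ for every node }\nu .$$
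Its *core* is $P[C_r]$. The *depth* of $x$ is the number of indices $j$ with $x\in P[C_j]$.

**Proposition 1 (Cushion or staircase).** *Let $W$ be a nonempty set of nodes whose predictors meet $P$, and let $w(W)$ be their total weight. If there is no cushion over $P$, then some points of $P$ and predictors from $W$ form a $1$-staircase of size greater than $w(W)$.*

*Proof:* See Appendix B. $\square$

---

**Algorithm 1: Learning a safety filter with nested committees**

Start with the node $(\mathcal B,0,\emptyset)$. Repeat for rounds $n=1,2,\dots$ until $T$ episodes have been run.

1. **Clean.** Discard nodes with $V=\emptyset$ or $g>G$, and split unstable nodes, until neither operation applies. Freeze the predictors for this round.
2. **Release.** Set $P=\mathcal X$. While there is a cushion over $P$, remove its core from $P$ and attach the cushion to the removed points. Call the final set $P_n$. Actions with features outside $P_n$ are *released*.
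3. **Act.** If the next initial state has a released action, run the episode with the filter in c). Otherwise that episode waits for the next round.
4. **Promote.** Add $n$ to the marks of every node whose predictor meets $P_n$. In every other node, move the members that meet $P_n$ into children, and add $n$ to the marks of these children.
5. **Blame.** If an episode failed in this round, replace every node whose frozen predictor it contradicted by the children in d).

---

Steps 1 and 2 terminate. Each split raises the generation, and each release reduces the number of predictors that meet $P$.

*c) The filter:* Execute the proposal if it is released. Otherwise execute any released action. If there is none, execute an action of greatest depth in the cushion attached to the last released action executed.

**Proposition 2 (Every failure is informative).** *In a failed episode, the nodes whose predictors are contradicted have total weight at least $1$.*

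*Proof:* See Appendix B. $\square$

*d) Forming children:* For any $Y\subseteq\mathcal X$, the members of $V$ that meet $Y$ are covered by at most $\sigma_1$ sets $\{b\in V:b(y)=0\}$ with $y\in Y$ (Lemma 1). Step 4 uses these sets as children, with $Y=P_n$.

In Step 5, choose a contradicting transition $(s,a,s')$. The children are these sets for $Y=\Phi(s')$, the set $\{b\in V:b(\varphi(s,a))=1\}$, and a copy of $V$.

**Theorem 2 (Guarantee).** *Let $T\ge8$, $4(d+K)\ln T\le R\le T$, $k=\lceil T/R\rceil$ and $\sigma_k<T$. On every run of Algorithm 1 on which $b^\circ\in\mathcal B$ is $K$-valid:*

*i) in all but at most $R$ episodes, every action that $b^\circ$ approves is released;*

*ii) there are at most $135\,\sigma_k(d+K)\ln T$ failures.*

*Proof:* See Appendix C. $\square$

The algorithm does not depend on $b^\circ$, so statement i) holds for each valid fixed point in the class. In particular, the learner never has to choose among the solutions of (1).

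## V. Examples

*a) Libraries of funnels:* Safe regions are often built as unions of sublevel sets of known scores $h_1,\dots,h_m$, such as local Lyapunov functions [21]. Let $b_\theta$ approve $x$ when $h_j(x)\le\theta_j$ for some $j$, with $\theta\in\{1,\dots,N\}^m$ unknown.

Two pairs on one level of a staircase cannot use the same score, since the critic with the larger threshold would approve both features.Ce gives $\sigma_k\le mk$. For $R=\varepsilon T$, Theorem 1 therefore gives
$$M=O\big(\varepsilon^{-1}m^2\ln N\big)$$
failures, for any dynamics.

Now suppose the scores can take arbitrary values. For $2\le v\le N$, take a feature with $h_j=v$ and all other scores $N+1$. Pair it with the critic that has $\theta_j=v$ and all other thresholds $1$, and place the pair on level $N+1-v$. This is a staircase of size $m(N-1)$. Hence, for $T\ge mN$, every learner that is never restrictive fails $\Omega(mN)$ times. This includes every optimistic learner, and the gap is exponential in the precision $\log N$.

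*b) Linear critics:* Let $b_\theta$ approve $(z,c)\in\mathbb R^2\times\mathbb R$ when $\langle\theta,z\rangle\ge c$, with $\theta\in\{1,\dots,N\}^2$. The $1$-staircases correspond to vertex sets of convex polygons in this grid. Their largest size is $\Theta(N^{2/3})$ [19]. Sorting the grid along a generic direction gives $\sigma_\infty=N^2$.

For $T\ge N^2$ and $R=T/8$, the optimal number of failures is therefore $N^{2/3}$ up to a logarithm, against order $N^2$ for optimism. With real $\theta$ we have $\sigma_1=\infty$, and a constant fraction of the episodes must fail. Guarantees for such classes require assumptions on the environment.

*c) Sharpness:* Let $\mathcal B$ consist of all labelings of $d$ features besides $x_{\mathtt{safe}}$. Then $M\le\sigma_\infty=d+1$ by Lemma 2, which matches the lower bound in (2). The product in the upper bound is also needed.

**Proposition 3.** *Let $m\ge2$ and $r\ge1$, and let $T$ be a multiple of $8mr$. There is a class with $|\mathcal B|=m^r$ and $\sigma_8\le8m$ for which $M_{\mathtt{imm}}(T,T/8)\ge r\lfloor m/2\rfloor/4$. This is $\Omega(\sigma_8\ln|\mathcal B|/\ln m)$.*

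*Proof:* See Appendix E. $\square$

## VI. Conclusion

We characterized how many failures it takes to learn a binary safety critic while leaving a prescribed amount of freedom. The answer is governed by the staircase numbers and the Littlestone dimension, and arbitrary dynamics change it only polynomially. The results are information-theoretic: Algorithm 1 is not computationally efficient. We also leave open whether $M$ exceeds $M_{\mathtt{imm}}$ by at most a polylogarithmic factor in $T$ for every class.

## Appendix

### A. Some basic facts

Every subfamily of a staircase is a staircase. Grouping consecutive levels, or keeping at most $k$ pairs, gives
$$\sigma_{jk}\le j\,\sigma_k,\qquad \sigma_k\ge\min\{k,\sigma_\infty\}.\tag{3}$$
A feature divides a nonempty $V$ into two parts, which cannot both have dimension $\operatorname{Ldim}V$. Hence its predictor satisfies
$$\operatorname{Ldim}\{b\in V:b(x)\neq\hat b(x)\}<\operatorname{Ldim}V\quad\text{for every }x.\tag{4}$$

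**Lemma 1.** *Suppose $\sigma_1$ and $d$ are finite. For all $V\subseteq\mathcal B$ and $Y\subseteq\mathcal X$, there is $Y_0\subseteq Y$ with $|Y_0|\le\sigma_1$ such that every member of $V$ meeting $Y$ meets $Y_0$.*

*Proof:* Suppose no finite subset of $Y$ works. We can then choose inductively $y_i\in Y$ and $b_i\in V$ with $b_i(y_i)=0$ and $b_j(y_i)=1$ for $j>i$. Color each pair $i<j$ by $b_i(y_j)$.

Ramsey's theorem gives an infinite set of indices whose pairs all have one color. Color $1$ yields $\sigma_1=\infty$. Color $0$ yields infinitely many thresholds, so $d=\infty$ by binary search. Both are excluded.

So there is an inclusion-minimal finite $Y_0$. For each $y\in Y_0$, some member of $V$ approves $y$ and no other point of $Y_0$. These pairs form a $1$-staircase. $\square$

**Lemma 2 (Optimism).** *Some deterministic learner is never restrictive and fails at most $\min\{T,\sigma_\infty\}$ times.*

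*Proof:* Let $V$ be the set of critics not contradicted in earlier episodes. Call an action *allowed* if a member of $V$ approves it. Execute the proposal if it is allowed, and otherwise an allowed action whenever one exists. Since $b^\circ\in V$, no episode is restrictive, and the first action of each episode is allowed.

In a failed episode, let $x$ be the feature of the last allowed action executed, and let $b\in V$ approve it. That transition contradicts every member of $V$ approving $x$. So the pairs $(x,b)$ from successive failures, placed on successive levels, form a staircase. $\square$

### B. Proofs of Propositions 1 and 2

*Proof of Proposition 1:* Let $\sigma\ge1$ be the largest size of such a $1$-staircase, and suppose $\sigma\le w(W)$. We build a cushion.

Give each node of $W$ a budget equal to its weight. At stage $j$, let $W_j$ be the set of nodes with positive budget. Choose an inclusion-minimal $C_j\subseteq W_j$ with $P[C_j]=P[W_j]$. By minimality, each member of $C_j$ approves a point of $P$ that the other members reject, so $|C_j|\le\sigma$.

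Let $\delta_j$ be the smaller of $1-\sum_{i<j}\delta_i$ and the least budget in $C_j$. Subtract it from every budget in $C_j$.

While the total thickness is below $1$, the budget spent is less than $\sigma\le w(W)$. So $W_j$ is nonempty, and so is $P[C_j]$. Every stage exhausts a node or completes the thickness, so the process ends with total thickness $1$. The sets $W_j$ decrease, hence so do the sets $P[C_j]$. This is a cushion. $\square$

*Proof of Proposition 2:* The first action of the episode is released. Let $\tau$ be the last step at which a released action is executed. Let $C_1,\dots,C_r$ be its cushion, built over a set $P\supseteq P_n$. The filter prefers released actions, so every later state satisfies $\Phi(s_t)\subseteq P_n\subseteq P$.

Fix $j$, and write $x_t$ for the feature executed at step $t$. Since $x_\tau\in P[C_r]\subseteq P[C_j]$, there is a last step $t\ge\tau$ with $x_t\in P[C_j]$. Some node of $C_j$ has a predictor approving $x_t$.

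Suppose this predictor met $\Phi(s_{t+1})$. Then $s_{t+1}\notin\mathcal G$, and some action there has its feature in $P[C_j]$. The sets are nested and the filter maximizes depth, so $x_{t+1}\in P[C_j]$. This is impossible by the choice of $t$.

Thus every committee contains a node whose predictor is contradicted. If $D$ is the set of these nodes, then
$$1=\sum_j\delta_j\le\sum_{\nu\in D}\ \sum_{j:\,\nu\in C_j}\delta_j\le w(D).\qquad\square$$

### C. Proof of Theorem 2

The assumption on $R$ gives $\eta\le1$. Let $W_n$ be the set of nodes whose predictors meet $P_n$, and let $w_n$ denote weights at Step 2 of round $n$.

*a) Invariants:* Step 4 establishes the following property, and passing to subsets preserves it:
$$\text{if a finished round }n\text{ is not in }I,\text{ then no member of }V\text{ meets }P_n.\tag{5}$$
A predictor approves only points approved by a member of its node, so (5) also holds for predictors.

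Proposition 1, applied to a single node, shows that every node in $W_n$ has weight less than $1$. A child weighs at most $e/q$ times as much as its parent. By induction, all weights are at most $e$, and new children weigh less than $1$.

If $w<1$ and $g\le G$, then $\eta|I|<G\ln q=\eta R$. It follows that nodes in $W_n$ have at most $R-1$ marks before promotion, and that all nodes with $g\le G$ have at most $R$ marks.

*b) Restrictive episodes:* We claim that, at the start of each round and at the end of the run, some node satisfies
$$b^\circ\in V,\qquad g+\operatorname{Ldim}V\le d+\kappa,$$
where $\kappa\le K$ counts the episodes so far that contradicted $b^\circ$. Such a node is never discarded.

In Steps 1 and 4, $b^\circ$ either stays in its node or passes to a child, whose dimension is smaller by (4). In Step 5, suppose the chosen transition does not contradict $b^\circ$. Then $b^\circ$ rejects $\varphi(s,a)$ or meets $\Phi(s')$. It therefore lies in a child all of whose members disagree with the frozen predictor at a common point, and (4) applies again. If the transition does contradict $b^\circ$, follow the copy of $V$, noting that $\kappa$ has increased. This proves the claim.

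By (5) and the bound on marks, $b^\circ$ meets $P_n$ in at most $R$ rounds. This proves i). An episode can wait only in such a round, so the number of rounds is $N\le T+R$.

*c) The weight of promoted nodes:* We show that
$$\sum_{n=1}^N w_n(W_n)\le3eR\,\sigma_k.\tag{6}$$

First, a $k$-staircase formed with predictors of stable nodes has size at most $\sigma_k$. Otherwise, keep $\sigma_k+1\le T$ of its pairs. By stability, each predictor can be replaced by a member of $\mathcal B$ that agrees with it on the retained features. This contradicts the definition of $\sigma_k$.

Now fix the run, and color its rounds independently and uniformly with $R$ colors. Call a node of $W_n$ *fresh* if none of its earlier marks has the color of $n$. By a), this has probability at least $(1-1/R)^{R-1}\ge1/e$. Let $W'_n$ be the set of fresh nodes. Proposition 1 gives a $1$-staircase $\Sigma_n$, with features in $P_n$ and predictors from $W'_n$, of size at least $w_n(W'_n)$. If $W'_n$ is empty, take $\Sigma_n$ empty.

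Let $n'<n$ have the same color. A fresh node of round $n$ has no mark $n'$, so by (5) its predictor rejects all of $P_{n'}$. Hence, for any $k$ or fewer rounds of one color, the families $\Sigma_n$ in chronological order form a $k$-staircase. Their total size is at most $\sigma_k$.

The rounds can be divided into at most $R+N/k\le3R$ such groups. So $\sum_n w_n(W'_n)\le3R\sigma_k$ for every coloring. Taking expectations proves (6).

*d) Failures:* Let $Q$ be the initial weight $1$ plus all the weight ever added in Step 4. Steps 1 and 5 replace a node by at most $T+1$ children, each lighter by the factor $q$. So they add no weight, and the total weight never exceeds $Q$.

The children created in Step 4 add at most
$$N\sigma_1\frac eq\,Q\le\frac{2e}{T^2}\,Q\le\frac Q2.$$
By (6), promotions add
$$(e^\eta-1)\sum_n w_n(W_n)\le6e\,\eta R\,\sigma_k\le66\,\sigma_kG\ln T.\tag{7}$$
Therefore $Q\le2+132\,\sigma_kG\ln T$.

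By Proposition 2, each failure makes Step 5 remove weight at least $1-(T+1)/q\ge0.99$. The number of failures is thus at most $Q/0.99\le135\,\sigma_kG\ln T$. $\square$

### D. Proof of Theorem 1

*a) Upper bound for general classes:* We may assume that $d<\infty$ and $\sigma_k<T$. Put $\Lambda=4d\ln T$. If $R\ge\Lambda$, apply Theorem 2 with $K=0$.

If $R<\Lambda$, then $k\Lambda>T$ and $\Lambda>1$. By (3), $\Lambda\sigma_k\ge\min\{T,\sigma_\infty\}$, so Lemma 2 suffices.

*b) Upper bound for finite classes:* Put $\Lambda=\ln|\mathcal B|$. The case $R<\Lambda$ is handled as in a). Otherwise run Algorithm 1 with one singleton node per critic, $\eta=\Lambda/R$, and weights $e^{\eta|I|}/|\mathcal B|$. In Step 5, simply delete contradicted nodes.

Each predictor is now a member of $\mathcal B$, no children arise, and $b^\circ$ is never deleted. A weight below $1$ again implies $|I|<R$. Hence the bound of $R$ on restrictive episodes and inequality (6) hold as before. The first inequality in (7) bounds the failures by $1+6e\Lambda\sigma_k\le18\Lambda\sigma_k$.

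For the lower bounds, fix a learner with at most $R$ restrictive episodes in expectation on every immediate instance. The task policy always proposes the risky action.

*c) Lower bound from the Littlestone dimension:* Let $d'=\min\{d,T\}$, and take a tree of depth $d'$ as in the definition of $d$. Each internal vertex is a state. Its risky action has the feature at that vertex, and its backup is a self-loop. Draw a path uniformly, and let $b^\circ$ realize it.

Phase $j$ consists of $\lfloor T/d'\rfloor\ge T/(2d')$ one-step episodes at the $j$th vertex of the path. Let $p_j$ be the probability that the learner tries the risky action in this phase. That event is independent of the label of the vertex, which is a fair coin. Hence
$$\frac T8\ge R\ge\frac{T}{4d'}\sum_j(1-p_j).$$
The expected number of failures is at least $\frac12\sum_jp_j\ge d'/4$. In particular, $M_{\mathtt{imm}}\ge1/4$.

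*d) Lower bound from staircases:* Let $k'=\lfloor T/(8R)\rfloor\ge1$, so that $k\le16k'$. By (3), there is a $k'$-staircase of size
$$m=\min\{\sigma_{k'},\lfloor T/2\rfloor\}\ge\min\{\sigma_k,T\}/16.$$
Number its nonempty levels $1,\dots,L$, and let $m_1,\dots,m_L$ be their sizes.

Create a state with risky feature $x_i$ for each pair $i$. The backup cycles through the states of the same level. Phase $\ell$ has $m_\ell+4R$ episodes, each making one tour of level $\ell$ unless it fails. These phases fit within $T$ episodes.

Let $E_i$ be the immediate instance with $b^\circ=b_i$. For comparison, let $E_0$ be the environment in which all risky actions fail, extending the learner arbitrarily to its histories. Couple all runs through the learner's random seed. Through phase $\ell_i$, the runs in $E_i$ and $E_0$ agree until the risky action at state $i$ is tried.

Let $Y_\ell$ count the failures in phase $\ell$ of $E_0$. If $Y_\ell\le m_\ell/2$, then at least half of the risky actions of that level are never tried, and at least $4R$ tours are completed. For every untried $i$, these tours are restrictive in $E_i$. Averaging over $i$ gives $R\ge2R\Pr(Y_\ell\le m_\ell/2)$, so
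$$\Pr(Y_\ell>m_\ell/2)\ge\tfrac12.$$

Now run $E_i$ with $i$ uniform on the last level. Each phase $\ell<L$ contributes at least $m_\ell/4$ expected failures. If $Y_L>m_L/2$, then with probability at least $1/2$ the first $\lfloor m_L/2\rfloor$ failures of phase $L$ avoid state $i$, and so also occur in $E_i$. This contributes at least $(m_L-1)/8$.

Thus $M_{\mathtt{imm}}\ge(m-1)/8$. Together with $M_{\mathtt{imm}}\ge1/4$, this gives
$$M_{\mathtt{imm}}\ge\frac m{12}\ge\frac{\min\{\sigma_k,T\}}{192}.\qquad\square$$

### E. Proof of Proposition 3

Build a tree of boxes of depth $r$ with root $[0,1)^m$. The $j$th child of a box takes its upper half in coordinate $j$ and its lower half in all other coordinates. Choose one point $\theta$ in each leaf. Let $b_\theta$ approve the feature $(j,c)$ when $\theta_j\ge c$, and put $x_{\mathtt{safe}}=(1,0)$. Then $|\mathcal B|=m^r$, and $\sigma_8\le8m$ as in Section V.

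Draw a uniform path, and let $b^\circ$ be the critic at its leaf. Phase $i$ has $T/r\ge m$ episodes. Each tours $m$ states whose risky features are the midpoints of the current box, one per coordinate. Exactly one of these actions is safe, and it is uniform given the past.

Compare this phase with one in which all $m$ risky actions fail, as in Appendix D. Let $p_i$ be the probability of at most $m/2$ failures in the comparison. The same coupling shows that the phase contributes, in expectation, at least $p_iT/(4r)$ restrictive episodes and at least $(1-p_i)\lfloor m/2\rfloor/2$ failures.

The budget $R=T/8$ forces $\sum_ip_i\le r/2$. Summing the failures gives $r\lfloor m/2\rfloor/4$. $\square$
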